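# Age of Information with an Arbitrary Background Stream: A Square-Root Formula, and the Optimal Competitive Ratio 3/2 under Bounded Burstiness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a sensor that sends packets with a fixed service time $h$ through a first-come first-served queue. The queue also carries a background stream, on which no statistical assumption is made. Our first result concerns the smallest time-average Age of Information (AoI) attainable with full knowledge of the future. It equals the time average of an explicit square-root functional $\zeta$ of the background, up to an error of order $h+v$, where $v$ is the mean workload of the background alone. Second, we construct a randomized policy that observes only the past of the background and whose expected mean AoI is at most $3/2$ times this optimum, plus $v+O(\sqrt{hv}+h)$. No causal policy improves the factor $3/2$. Third, if the background has a known burstiness bound $\sigma$, a deterministic rule that uses only instantaneous acknowledgments attains the factor $3/2$, with an additive term $O(\sigma+h)$. Without such a bound, a simpler acknowledgment rule has mean AoI at most $v$ plus six times the time average of $\zeta$, plus $4h$.

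## I. Introduction

Consider a sensor that reports to a monitor through a server which also carries other traffic. The freshness of the monitor's knowledge is measured by the *Age of Information* (AoI), the time since the generation of the last packet received [1]. A sensor that reports too rarely leaves the monitor with old data. One that reports too often builds up a queue in which its own packets grow old. The right balance depends on the capacity that the other traffic leaves unused.

Inoue and Mandjes [2] analyzed this situation for a renewal sensor and a compound Poisson background in a first-come first-served (FCFS) queue. They bounded the AoI by the sum of the delay and the residual inter-generation time. Minimizing the resulting bound gave them an accurate closed-form generation rate. That rate is constant in time and requires the statistics of the background, and their paper ends by asking for techniques that cover backgrounds which are not Poisson.

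We take up the design question behind that analysis. How fresh can the monitor be kept under a given, arbitrary background, and how much is lost by not knowing the background in advance? We assume that the sensor's packets have a fixed service time $h$, and we consider the time-average AoI. Let $V^-(t)$ be the workload and $I(t)$ the cumulative idle time that the server would have without the sensor. The answers are given in terms of

$$
\zeta(t):=\max_{0\le s\le t}\Big\{\sqrt{2h(t-s)}-\big[I(t)-I(s)\big]\Big\}. \tag{1}
$$

Writing $\langle\cdot\rangle$ for a time average, our three contributions are as follows.

- **A formula for the minimum AoI.** For every background and every horizon, the least mean AoI of a schedule that knows the future lies between $\langle\zeta\rangle-\frac32h$ and $\langle\zeta\rangle+\langle V^-\rangle+\frac12\sqrt{h\langle V^-\rangle}+2h$. For a sample-path analogue of the bound minimized in [2], the minimum equals $\langle V^-+\zeta\rangle$ to within $h$ (Theorem 2).

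- **The price of not knowing the future.** A randomized policy that observes the past of the background attains $\frac32\langle\zeta\rangle+\langle V^-\rangle+O(\sqrt{h\langle V^-\rangle}+h)$ in expectation, for every background (Theorem 7). No causal policy attains a factor below $3/2$, even if $V^-\equiv0$ and the law of the background is known (Theorem 8).

- **Acknowledgments suffice.** Suppose that $V^-\le\sigma$ for a known $\sigma$, as is the case for finitely many periodic streams of total load at most one. Then a deterministic rule that sees only the delays of its own packets attains the factor $3/2$, up to an additive term $O(\sigma+h)$ (Theorem 10). For arbitrary backgrounds, a one-line rule attains $\langle V^-\rangle+6\langle\zeta\rangle+4h$ (Theorem 11).

The optimal competitive ratio under bounded burstiness is therefore exactly $3/2$. All upper bounds hold at every load and horizon. Because of the additive terms, they are most informative when the AoI is large compared with $h$.

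Section II reviews earlier work, and Section III defines the model. Section IV derives the formula, Section V the factor $3/2$, and Section VI the acknowledgment rules. Section VII gives long-run consequences, including for the Poisson background of [2]. Section VIII concludes.

## II. Literature overview

One line of work evaluates the AoI of a prescribed stochastic input. It includes the general single-source formula of [3], the multi-source Poisson models initiated in [4], and the renewal model with Poisson background of [2]. Worst-case and statistical bounds for prescribed sources are obtained by network calculus in [5]. Recently, Inoue, Mandjes and Ravner [6] showed how to learn the best constant generation rate in stationary models with unknown parameters, including a hidden Poisson background.

A second line lets the sensor react to feedback. Sun et al. [7] found the optimal policy when the sensor has the server to itself. The protocol ACP+ [8] adapts the generation rate to acknowledgments on shared paths, and is supported by simulations and experiments. Competitive guarantees for the AoI are known in other models, such as scheduling over adversarial wireless channels [9] and scheduling updates with arbitrary arrival times and sizes [10]. We know of no earlier competitive guarantee for a sensor that shares a FCFS queue with arbitrary traffic.

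Several of our tools are borrowed. Bounded burstiness is the traffic model of [11], [12]. Decomposing the workload into a background part and a sensor part goes back to Hooke and Ott [13], [14] and is used in [2]. The transform in Lemma 4 is a $c$-transform in the sense of optimal transport [15], and the rounding in Lemma 6 is in the spirit of Hajek [16]. Keeping the online cost at a fixed multiple of the offline optimum is the principle of [17], [18]. The converse uses a random input in the manner of Yao [19], and the potential function in Appendix B is modeled on those used in speed scaling [20].

## III. Model, notation, and preliminaries

We write $x^+=\max(x,0)$, $x^-=\max(-x,0)$, and $\langle f\rangle_T=T^{-1}\int_0^Tf(t)\,dt$. The superscript in $V^-$ is only a label, as in [2].

### A. Queueing representation

The server works at unit rate and starts empty. The *background* is any non-decreasing right-continuous function $X_{\rm bg}$ with $X_{\rm bg}(0)=0$, giving the work that has arrived by each time. It may consist of packets, fluid, or both. Without the sensor, the idle time and the workload are

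$$
I(t)=\sup_{0\le s\le t}\{s-X_{\rm bg}(s)\},\qquad V^-(t)=X_{\rm bg}(t)-t+I(t).
$$

The function $I$ is non-decreasing and 1-Lipschitz, and it is constant on $[t,t+V^-(t)]$. Also, $V^-(t+u)\ge V^-(t)-u$ for $u\geq 0$. The background is *$\sigma$-bounded* if $X_{\rm bg}(t)-X_{\rm bg}(s)\le\sigma+t-s$ for all $s\le t$, or equivalently if $V^-\le\sigma$.

A *schedule* is a sequence of generation times $0\le\alpha_1<\alpha_2<\cdots$, finite or tending to infinity, with counting function $N(t)$. Each packet has service time $h>0$. The workload is

$$
V(t)=X_{\rm bg}(t)+hN(t)-t+J(t),\qquad J(t):=\sup_{0\le s\le t}\big(s-X_{\rm bg}(s)-hN(s)\big)^+. \tag{2}
$$

Since $N$ is non-decreasing, $s-X_{\rm bg}(s)$ may be replaced by $I(s)$ in $J$. With $N(0-)=0$, this gives

$$
V=V^-+Z_N,\qquad Z_N(t):=\sup_{0\le s\le t}\big\{h[N(t)-N(s-)]-[I(t)-I(s)]\big\}. \tag{3}
$$

Thus $Z_N$ is the part of the workload that is due to the sensor. We use the same definition for any non-decreasing function in place of $N$.

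### B. Age of Information

The $n$th packet has delay $D_n=V(\alpha_n)$ and is received at time $\beta_n=\alpha_n+D_n$. Put $\alpha_0=\beta_0=0$ and $G_n=\alpha_n-\alpha_{n-1}$. The AoI and the time since the last generation are

$$
A(t)=t-\max\{\alpha_n:\beta_n\le t\},\qquad a(t)=t-\alpha_{N(t)}.
$$

Packets are received in order, so $A(t)=a(t)+\sum_nG_n\mathbb 1\{\alpha_n\le t<\beta_n\}$. Hence

$$
\int_0^TA\,dt=\int_0^Ta\,dt+\sum_{n=1}^{N(T)}G_n\min(D_n,T-\alpha_n). \tag{4}
$$

Our benchmark $A_T^\star$ is the infimum of $\langle A\rangle_T$ over all schedules, chosen with knowledge of $T$ and of the whole background.

A policy is *causal* if, for every $t$, $N(t)$ is a measurable function of $(X_{\rm bg}(s))_{s\le t}$ and an independent random seed. An *acknowledgment rule* uses less information: it learns only the times $\beta_n$, as they occur.

### C. Regularity of $\zeta$

Workloads, ages and $\zeta$ all have the dimension of time. In the lemmas and proofs we choose the time unit so that $h=1$.

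**Lemma 1.** *We have $\zeta(t)\ge\min\{\sqrt{t/2},1/2\}$. The function $\xi:=I+\zeta$ is non-decreasing and absolutely continuous on bounded intervals, with $\xi'\le1/\zeta$ almost everywhere.*

*Proof.* The first claim follows by taking $t-s=\min(t,1/2)$ in (1). The function $\xi(t)=\max_{s\le t}\{I(s)+\sqrt{2(t-s)}\}$ is continuous and non-decreasing. Let $s$ be a maximizer for $t>0$, and put $r=\sqrt{2(t-s)}\ge\zeta(t)$. For $0<2\epsilon<\zeta(t)^2$,

$$
\xi(t)-\xi(t-\epsilon)\le r-\sqrt{r^2-2\epsilon}\le\zeta(t)-\sqrt{\zeta(t)^2-2\epsilon}.
$$

So $\xi$ is locally Lipschitz on $(0,\infty)$, with the stated bound on its derivative. ∎

## IV. Formula for the minimum AoI

In this section we determine the benchmark. We also treat $V+a$, a sample-path analogue of the bound "delay plus residual inter-generation time" of [2].

**Theorem 2.** *For every background and every $T>0$,*

$$
\langle\zeta\rangle_T-\tfrac32h\;\le\;A_T^\star\;\le\;\langle\zeta\rangle_T+\langle V^-\rangle_T+\tfrac12\sqrt{h\langle V^-\rangle_T}+2h. \tag{5}
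$$

*Moreover, with the infimum taken over all schedules,*

$$
-\tfrac12h\;\le\;\inf\,\langle V+a\rangle_T-\langle V^-+\zeta\rangle_T\;\le\;h. \tag{6}
$$

**Remark 3.** By the definition of $I$,

$$
V^-(t)+\zeta(t)=\sup_{0\le s\le t}\big\{X_{\rm bg}(t)-X_{\rm bg}(s)-(t-s)+\sqrt{2h(t-s)}\big\}. \tag{7}
$$

This is the classical supremum formula for the workload, with a square root added. Note that $\sqrt{2hu}=\inf_{\lambda>0}\{\lambda hu+1/(2\lambda)\}$. The two terms are the work added during time $u$ at generation rate $\lambda$, and the mean time since the last generation. A constant rate, as in [2], amounts to minimizing over $\lambda$ after averaging. In (7) the minimization takes place inside the supremum.

The proof solves a fluid version of the problem, and then passes between fluid and packets.

### A. The fluid problem

A *gap function* is a bounded function $g$ that is positive on $(0,T)$ and has an integrable reciprocal. It defines the fluid packet count $\Lambda(t)=\int_0^tdu/g(u)$.

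**Lemma 4.** *Fix $T$. There is a function $p\ge0$ on $[0,T]$, with $p(T)=0$ and $u+p(u)$ non-decreasing, such that the following hold.*

*(i) For every non-decreasing right-continuous $N\geq 0$,*

$$
\int_0^TZ_N\,dt\;\ge\;\int_0^T\zeta\,dt+\int_{(0,T]}p\,dN-\int_0^T\sqrt{2p}\,dt. \tag{8}
$$

*(ii) $g^\star:=\sqrt{2p}$ is a gap function. Its count $\Lambda^\star$ satisfies $Z_{\Lambda^\star}=\Lambda^\star-I$ and*

$$
\langle Z_{\Lambda^\star}+g^\star/2\rangle_T=\langle\zeta\rangle_T. \tag{9}
$$

*(iii) $g^\star+\Lambda^\star$ is non-decreasing, and $p(u)\ge\min\{V^-(u),T-u\}$ for almost every $u$.*

*Proof.* Define

$$
\Lambda^\star(u):=\min_{u\le t\le T}\big\{\xi(t)-\sqrt{2(t-u)}\big\}.
$$

This function is continuous, with $\Lambda^\star\ge I$ and $\Lambda^\star(0)=0$. For $u\le t$ we have $\Lambda^\star(u)+\sqrt{2(t-u)}\le\xi(t)$. Call $(u,t)$ *tight* if equality holds.

Let $s(t)$ be the largest maximizer in (1). Then $(s(t),t)$ is tight and $\Lambda^\star(s(t))=I(s(t))$. Let $\tau(u)$ be the smallest $t$ for which $(u,t)$ is tight, and put $p(u)=\tau(u)-u$.

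If $u<u'\le t<t'$, strict concavity gives

$$
\sqrt{t-u}+\sqrt{t'-u'}>\sqrt{t'-u}+\sqrt{t-u'},
$$

so $(u,t')$ and $(u',t)$ cannot both be tight. Consequently $s$ and $\tau$ are non-decreasing. Using also the minimality of $\tau(u)$, we obtain for $u\le t\le T$

$$
t<\tau(u)\;\Longrightarrow\;s(t)<u\;\Longrightarrow\;t\le\tau(u). \tag{10}
$$

By Fubini's theorem, (10) yields

$$
\int_0^T[N(t)-N(s(t))]\,dt=\int_{(0,T]}p\,dN.
$$

Taking $t=u+y$ in (10) shows that the measure of $\{t:t-s(t)>y\}$ lies between those of $\{p>y\}$ and $\{p\ge y\}$. Hence $\int_0^T\sqrt{2(t-s(t))}\,dt=\int_0^T\sqrt{2p}\,dt$. Now (8) follows by integrating

$$
\begin{aligned}
Z_N(t)&\ge N(t)-N(s(t))-[I(t)-I(s(t))]\\
&=N(t)-N(s(t))+\zeta(t)-\sqrt{2(t-s(t))}.
\end{aligned} \tag{11}
$$

Next, for $u<u'$ the definition of $\Lambda^\star$ gives

$$
\Lambda^\star(u')-\Lambda^\star(u)\ge\sqrt{2(\tau(u')-u)}-\sqrt{2(\tau(u')-u')}. \tag{12}
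$$

If $u'\le\tau(u)$, the reverse inequality holds with $\tau(u)$ in place of $\tau(u')$. For $u>0$, the function $\xi$ has a Lipschitz constant $K$ on $[u,T]$, and so $p(u)\ge\min\{T-u,1/(2K^2)\}$. It follows that $\Lambda^\star$ is increasing and locally Lipschitz on $(0,T)$, with derivative $1/\sqrt{2p}$ at the continuity points of $\tau$. Thus $\Lambda^\star$ is the count of $g^\star$.

Since $\Lambda^\star\ge I$ with equality at $0$ and at $s(t)$, we have $Z_{\Lambda^\star}=\Lambda^\star-I$, and (11) is an equality for $N=\Lambda^\star$. Then (8) is an equality too, which is (9).

The first claim in (iii) follows from (12) and $\tau(u')\ge\tau(u)$. For all but countably many $u$ with $V^-(u)>0$, the function $I$ is constant on $[u-\epsilon,u+V^-(u)]$ for some $\epsilon>0$. Then $s(t)<u$ for $t=\min\{u+V^-(u),T\}$, and (10) gives the second claim. ∎

### B. From fluid to packets

The next lemma bounds the AoI from below in terms of the reception times.

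**Lemma 5.** *For any schedule, let $\hat N$ be the counting function of $(\beta_n)_{n\ge1}$, and let $\hat a(t)=t-\beta_{\hat N(t)}$. Then $A\ge\hat a+Z_{\hat N}-1$.*

*Proof.* The claim is clear before $\beta_1$. For $\beta_n\le t<\beta_{n+1}$ we have $A(t)=\hat a(t)+D_n$ and

$$
Z_{\hat N}(t)\le Z_{\hat N}(\beta_n)=1+\max_{1\le k\le n}\{n-k-I(\beta_n)+I(\beta_k)\}.
$$

By (2), $\beta_k=X_{\rm bg}(\alpha_k)+k+J(\alpha_k)$. Treating $s\le\alpha_k$ and $\alpha_k\le s\le\beta_k$ separately in the definition of $I$, we find $I(\beta_k)\le k+J(\alpha_k)$. On the other hand,

$$
I(\beta_n)\ge\alpha_n-X_{\rm bg}(\alpha_n)=n+J(\alpha_n)-D_n.
$$

Since $J$ is non-decreasing, the maximum above is at most $D_n$. ∎

Conversely, a gap function and a *phase* $U\in(0,1]$ define a schedule through $\Lambda(\alpha_n)=n-1+U$. Let $\theta$ be the inverse of $\Lambda$. Put $\gamma(y)=g(\theta(y))$, with $\gamma(y)=0$ for $y<0$, and define

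$$
v(t):=\min\{V^-(t),T-t\},\qquad\delta(y):=\int_0^1\big(\gamma(y-x)-\gamma(y)\big)^+dx.
$$

**Lemma 6.** *For every phase, $\langle a\rangle_T\le\langle g/2\rangle_T$ and $Z_N\le Z_\Lambda+1$. Furthermore,*

$$
\langle A\rangle_T\le\langle Z_\Lambda+g/2\rangle_T+2+\frac1T\sum_{n=1}^{N(T)}G_nv(\alpha_n). \tag{13}
$$

*If $U$ is uniformly distributed, then*

$$
\mathbb E\sum_{n=1}^{N(T)}G_nv(\alpha_n)\le\int_0^Tv\,dt+\mathcal R,\qquad\mathcal R:=\int_0^{\Lambda(T)}\delta(y)\,v(\theta(y))\,dy. \tag{14}
$$

*Proof.* The generation times cut $[0,T]$ into pieces on which $\int1/g\le1$. By the Cauchy–Schwarz inequality, the squared length of a piece is at most the integral of $g$ over it. This proves the first claim. The second follows from $N(t)-N(s-)\le\Lambda(t)-\Lambda(s)+1$.

For $t\in[\alpha_{n-1},\alpha_n]$ we then have $Z_N(\alpha_n)\le Z_\Lambda(t)+2$. Substituting this and (3) into (4) gives (13).

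Finally, the expectation in (14) equals $\int_0^{\Lambda(T)}v(\theta(y))\int_0^1\gamma(y-x)\,dx\,dy$, while $\int_0^Tv\,dt=\int_0^{\Lambda(T)}v(\theta(y))\gamma(y)\,dy$. ∎

*Proof of Theorem 2.* Take any schedule and cut $[0,T]$ at its generation times. On a piece of length $y$ with right endpoint $u_1$, we have $p(u)\le p(u_1)+u_1-u$. By Jensen's inequality, the integral of $\sqrt{2p}$ over the piece is at most

$$
y\sqrt{2p(u_1)+y}\le\tfrac12y^2+p(u_1)+\tfrac12y.
$$

Summing over the pieces, and using $p(T)=0$ and (8), we get

$$
\langle Z_N+a\rangle_T\ge\langle\zeta\rangle_T-\tfrac12. \tag{15}
$$

This is the lower bound in (6). Applying (15) to the sequence $(\beta_n)$ and using Lemma 5 gives the lower bound in (5).

For the upper bounds we apply Lemma 6 to $g^\star$. The bound in (6) is immediate from (9). By Lemma 4(iii) we have $\delta\le1/2$ and

$$
\mathcal R\le\frac12\int_0^T\frac{v}{\sqrt{2p}}\,dt\le\frac12\int_0^T\sqrt v\,dt\le\frac T2\sqrt{\langle V^-\rangle_T}.
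$$

By (9), (13) and (14), some phase attains the upper bound in (5). ∎

## V. The optimal competitive ratio

The gap function $g^\star$ depends on the future, but its cost (9) is the average of a function that depends only on the past. A causal policy can therefore try to keep its running cost $Z_\Lambda+g/2$ at a fixed multiple of $\zeta$. The *tracking policy* uses the gap function determined by

$$
g(t)=3\zeta(t)-2Z_\Lambda(t)+h,\qquad\Lambda(t)=\int_0^t\frac{du}{g(u)}, \tag{16}
$$

and generates its $n$th packet when $\Lambda$ reaches $n-1+U$.

**Theorem 7.** *For every background, (16) has a positive solution on $[0,\infty)$ that defines a causal policy. For every phase and every $T$,*

$$
\langle A\rangle_T\le\tfrac32\langle\zeta\rangle_T+\sup_{t\le T}V^-(t)+\tfrac52h. \tag{17}
$$

*If $U$ is uniformly distributed and independent of the background, then*

$$
\mathbb E\langle A\rangle_T\le\tfrac32\langle\zeta\rangle_T+\langle V^-\rangle_T+7\sqrt{h\langle V^-\rangle_T}+\tfrac52h. \tag{18}
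$$

By Theorem 2, the term $\frac32\langle\zeta\rangle_T$ is at most $\frac32A_T^\star+\frac94h$. The factor cannot be lowered.

**Theorem 8.** *Let $0\le c<3/2$ and $C<\infty$. There are a regenerative random background with $V^-\equiv0$ and a constant $\bar\zeta$ such that $\langle\zeta\rangle_T\to\bar\zeta$ almost surely and in mean, while every causal policy satisfies*

$$
\liminf_{T\to\infty}\mathbb E\langle A\rangle_T>c\,\bar\zeta+Ch.
$$

For this background, $A_T^\star\le\langle\zeta\rangle_T+2h$ by (5). Hence no causal policy guarantees $\mathbb E\langle A\rangle_T\le cA_T^\star+O(h)$ with $c<3/2$, even on $0$-bounded backgrounds.

### A. Achievability

The difficulty with (16) is a positive feedback. A larger backlog $Z_\Lambda$ forces shorter gaps, which increase the backlog further, so $g$ might reach zero. The following lemma rules this out.

**Lemma 9.** *On $[t_0,t_1]$, let $m$ be non-decreasing with $m(t_0)=0$. Let $g$ be measurable and lie between two positive constants. Put*

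$$
n(t)=\int_{t_0}^t\frac{du}{g(u)},\qquad z(t)=\sup_{t_0\le s\le t}\big\{\sqrt{2(t-s)}-m(t)+m(s)\big\}.
$$

*If $g\ge3z-2(n-m)$ on $[t_0,t_1)$, then $n(t_1)-m(t_1)\le z(t_1)$.*

*Proof.* Introduce the backward clock $x=\int_t^{t_1}2g(u)^{-2}du$, with range $[0,x_0]$, and regard $g,n,m,z$ as functions of $x$. Set $g=n=m=0$ for $x>x_0$. Then $2n(x)=\int_x^\infty g$, and twice the real time between clock values $x$ and $\min(x+u,x_0)$ is $\int_x^{x+u}g^2$.

Let $\ell=\log3$, so that $\int_0^\ell e^{-2y}dy=4/9$. For $x\le x_0$ and $0\le u\le\ell$, the definition of $z$ and the Cauchy–Schwarz inequality give

$$
z(x)+m(x)\ge m(x+u)+\frac32\int_0^ue^{-y}g(x+y)\,dy. \tag{19}
$$

The hypothesis reads $g+2n+m\ge3(z+m)$. Combining it with (19) at $u=\ell$, we obtain for $0<x\le x_0$

$$
g(x)+2n(x)+m(x)-3m(x+\ell)\ge\frac92\int_0^\ell e^{-y}g(x+y)\,dy.
$$

Both sides vanish for $x>x_0$. Multiply by $e^x$ and integrate over $(0,\infty)$. Since $e^\ell=3$, the left-hand side becomes

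$$
2\int_0^\infty e^xg\,dx-2n(0)+\int_0^\ell e^xm\,dx.
$$

The right-hand side becomes

$$
\frac94\int_0^\infty e^x\big(1-e^{-2\min(x,\ell)}\big)g\,dx=2\int_0^\infty e^xg\,dx-\frac14\int_0^\ell(9e^{-x}-e^x)g\,dx.
$$

The integrals over $(0,\infty)$ are finite and cancel, leaving

$$
2n(0)\le\int_0^\ell e^xm\,dx+\int_0^\ell\frac{3+e^x}4\,(3e^{-x}-1)\,g\,dx. \tag{20}
$$

Now take $x=0$ in (19), multiply by $e^u$, and integrate over $u\in[0,\ell]$:

$$
2z(0)+2m(0)\ge\int_0^\ell e^xm\,dx+\int_0^\ell\frac32\,(3e^{-x}-1)\,g\,dx. \tag{21}
$$

On $[0,\ell]$ we have $3e^{-x}\ge1$ and $(3+e^x)/4\le3/2$. So (20) and (21) give $n(0)\le z(0)+m(0)$, and $x=0$ corresponds to $t_1$. ∎

*Proof of Theorem 7.* Consider (16) with $g$ replaced by $\max\{3\zeta-2Z_\Lambda+1,\,1\}$. The map $\Lambda\mapsto Z_\Lambda$ is Lipschitz in the supremum norm. Picard iteration therefore gives a unique global solution, and its value at $t$ depends only on $I$ up to time $t$.

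Fix $t_1$, and let $t_0\le t_1$ be the last zero of $Z_\Lambda$. Take $m=I-I(t_0)$ in Lemma 9. On $[t_0,t_1]$ we have $Z_\Lambda=n-m$ and $z\le\zeta$, so the hypothesis holds. We conclude that $Z_\Lambda\le\zeta$ everywhere. Hence (16) is satisfied, and

$$
\zeta+1\le g\le3\zeta+1,\qquad Z_\Lambda+\tfrac12g=\tfrac32\zeta+\tfrac12. \tag{22}
$$

Now (13) gives (17). In Appendix A we show that $\mathcal R\le7T\sqrt{\langle V^-\rangle_T}$ for $T\ge3$, so (14) gives (18). For $T<3$, (18) holds because $\langle A\rangle_T\le T/2$. ∎

### B. Converse

Suppose that $I(t)=\sqrt t/2$. Then $\zeta(t)=\sqrt t$, whereas the count $\Lambda(t)=k\sqrt t$ has running cost at least $(k-\frac12+\frac1k)\sqrt t\ge\frac32\sqrt t$. To turn this observation into a proof, we stop the pattern at a random time whose law favors no particular scale.

*Proof of Theorem 8.* Fix a large $R$. Let $L$ be a random variable in $[1,R]$ with $\mathbb P(L>t)=t^{-3/2}$ for $1\le t<R$. The background consists of independent episodes, each with two phases:

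- a loaded phase of length $L$, in whose first $t$ time units $I$ increases by $\min(t,\sqrt t/2)$;
- an empty phase of length $2\sqrt L+4$, in which $I$ increases at unit rate.

We put $X_{\rm bg}(t)=t-I(t)$, so that $V^-\equiv0$. Since $\mathbb E[L]\le3$, the mean episode length $\mu_R$ is at most $11$. Below, time is measured from the start of an episode, and $O(1)$ terms do not depend on $R$.

*The average of $\zeta$.* Suppose that $\zeta\le1/2$ at the start of the episode. We use the subadditivity of the square root, together with

$$
\sqrt{2(t-s)}+\tfrac12\sqrt s\le\tfrac32\sqrt t,\qquad\min(t,\tfrac12\sqrt t)\ge\tfrac12\sqrt t-\tfrac1{16}.
$$

These give $\zeta(t)\le\sqrt t+1$ in the loaded phase. After $u$ time units of the empty phase,

$$
\zeta\le\max\{\tfrac12,\ \sqrt L+1+\sqrt{2u}-u\}\le\max\{\tfrac12,\ \sqrt L+2-\tfrac12u\}.
$$

So $\zeta\le1/2$ again at the end of the episode, and the expected integral of $\zeta$ over an episode is at most $\log R+O(1)$.

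The function $I$ gains at least $6$ in each episode, and episodes have bounded length. Hence $\zeta$ is bounded and depends on a bounded number of preceding episodes. By the ergodic theorem, $\langle\zeta\rangle_T$ converges almost surely and in mean to a constant

$$
\bar\zeta\le\big(\log R+O(1)\big)/\mu_R. \tag{23}
$$

*The AoI of a causal policy.* Condition on the seed and on the earlier episodes. By causality, the receptions before time $L$ are those that would occur if $L=R$. In that scenario, let $n(t)$ be the number of receptions in $(0,t]$, and let $e(t)$ be the value of $\hat a$ at time $t$. These functions do not depend on $L$. By Lemma 5, $A(t)\ge e(t)+n(t)-\sqrt t/2-1$ for $t<L$. The expected integral of $A$ over the episode is therefore at least

$$
\int_1^Rt^{-3/2}\big(e(t)+n(t)\big)\,dt-\tfrac12\log R-2. \tag{24}
$$

Fix $\eta\in(0,1)$ and put $R'=\eta^2R$. A reception at time $b\in(1,R']$ contributes $2(b^{-1/2}-R^{-1/2})\ge2(1-\eta)b^{-1/2}$ to (24). Consider

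$$
\Psi(t)=\tfrac12t^{-3/2}\big[(2\sqrt t-e(t))^+\big]^2\in[0,\,2t^{-1/2}].
$$

At a reception $b$, the function $\Psi$ jumps by at most $2b^{-1/2}$. Between receptions,

$$
\Psi'(t)\le t^{-3/2}(2\sqrt t-e(t))^+(t^{-1/2}-1)\le t^{-3/2}\big(2-2\sqrt t+e(t)\big).
$$

Since $\Psi(1)\le2$ and $\Psi(R')\ge0$, we find

$$
\sum_{1<b\le R'}2b^{-1/2}+\int_1^{R'}t^{-3/2}e(t)\,dt\ge2\log R'-6.
$$

For fixed $\eta$, the quantity (24) is thus at least $(\frac32-2\eta)\log R-O(1)$.

Every episode that starts before $T-(R+2\sqrt R+4)$ ends by time $T$, and the expected number of these episodes is $T/\mu_R+o(T)$. It follows that

$$
\liminf_{T\to\infty}\mathbb E\langle A\rangle_T\ge\big((\tfrac32-2\eta)\log R-O(1)\big)/\mu_R.
$$

Choose $\eta$ with $\frac32-2\eta>c$, compare with (23), and take $R$ large. ∎

## VI. Acknowledgment rules

The tracking policy observes the background. We now show that under bounded burstiness, the sensor can estimate everything it needs from its own delays.

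Suppose that $\sigma$ is known. Put $\alpha_1=0$ and $\tilde Z_1=0$. The estimates of the sensor's backlog and of the idle time are

$$
\tilde Z_n=\min\{\tilde Z_{n-1}+h,\ (D_n-\sigma-h)^+\},\qquad\tilde I_n=(n-1)h-\tilde Z_n.
$$

Let $k(n)$ be the last index $k\le n$ with $\tilde Z_k=0$. The estimate of $\zeta$ and the next inter-generation time are

$$
\begin{aligned}
\tilde\zeta_n&=\max_{k(n)\le j\le n}\Big\{\sqrt{2h(\alpha_n-\alpha_j)}-(\tilde I_n-\tilde I_j)\Big\},\\
G_{n+1}&=3\tilde\zeta_n-2\tilde Z_n+2\sigma+18h.
\end{aligned} \tag{25}
$$

**Theorem 10.** *For every $\sigma$-bounded background, (25) satisfies $G_{n+1}\ge D_n$, so it is an acknowledgment rule. For every $T$,*

$$
\langle A\rangle_T\le\tfrac32A_T^\star+12\sigma+50h.
$$

When no burstiness bound is available, the sensor can use the rule

$$
\alpha_1=0,\qquad G_{n+1}=\min\{G_n+h,\ D_n\}. \tag{26}
$$

In words, it sends as soon as its latest packet is acknowledged, or once the current gap exceeds the previous one by $h$.

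**Theorem 11.** *For every background and every $T$, the rule (26) satisfies*

$$
\langle A\rangle_T\le\langle V^-\rangle_T+6\langle\zeta\rangle_T+4h.
$$

Theorem 11 is proved in Appendix B.

*Proof of Theorem 10.* We first check the accuracy of the estimates. Let $W_n=Z_N(\alpha_n)-1$. By (3),

$$
W_{n+1}=\big(W_n+1-[I(\alpha_{n+1})-I(\alpha_n)]\big)^+,\qquad W_n\le D_n-1\le W_n+\sigma.
$$

Induction gives $\tilde Z_n\le W_n\le\tilde Z_n+\sigma$. For $k(n)<i\le n$ we thus have $W_i>0$, so the positive part in the recursion is inactive. For $k(n)\le j\le n$ it follows that

$$
I(\alpha_n)-I(\alpha_j)=n-j+W_j-W_n\le\tilde I_n-\tilde I_j+\sigma.
$$

Therefore

$$
\tilde\zeta_n\le\zeta(\alpha_n)+\sigma,\qquad D_n\le\tilde Z_n+2\sigma+1. \tag{27}
$$

Next we show by induction that $\tilde Z_n\le\tilde\zeta_n$. With $c=2\sigma+18$, this implies $G_{n+1}\ge\tilde Z_n+c\ge D_n$. The claim is trivial if $k:=k(n)$ equals $n$. Otherwise we apply Lemma 9 on $[\alpha_k,\alpha_n]$. We take $g=G_{j+1}$ and $m=\tilde I_j-\tilde I_k$ on $[\alpha_j,\alpha_{j+1})$, and $m(\alpha_n)=\tilde I_n-\tilde I_k$.

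On $[\alpha_j,\alpha_{j+1})$, the difference $n(t)-m(t)$ of the lemma is at least $\tilde Z_j$. Since $m$ is non-decreasing, and constant on this interval, we also have

$$
z(t)\le\sqrt{\tilde\zeta_j^2+2G_{j+1}}\le\sqrt{\tilde\zeta_j^2+6\tilde\zeta_j+2c}\le\tilde\zeta_j+c/3,
$$

where the last step uses $c\ge18$. So the hypothesis of Lemma 9 holds, and its conclusion is $\tilde Z_n\le\tilde\zeta_n$.

It remains to bound the AoI. Let $y_n$ be the length of $[\alpha_n,\alpha_{n+1}]\cap[0,T]$. By (4), (25), (27) and $\tilde Z_{n+1}\le\tilde Z_n+1$,

$$
\int_0^TA\,dt\le\sum_{n=1}^{N(T)}y_n\big(\tfrac12G_{n+1}+D_{n+1}\big)\le\frac32\sum_{n=1}^{N(T)}y_n\zeta(\alpha_n)+\big(\tfrac92\sigma+11\big)T.
$$

Let $d_n$ be $\zeta(\alpha_n)$ minus the minimum of $\zeta$ on the same interval. Lemma 1 gives $\zeta'\ge-1$, so $\sum d_n\le T$. It also gives $(\zeta^2)'\le2$. As $\zeta(0)=0$, the total decrease of $\zeta^2$ on $[0,T]$ is at most $2T$, and so $\sum\zeta(\alpha_n)d_n\le2T$. Since $y_n\le3\zeta(\alpha_n)+5\sigma+18$,

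$$
\sum y_n\zeta(\alpha_n)\le\int_0^T\zeta\,dt+\sum y_nd_n\le\int_0^T\zeta\,dt+(5\sigma+24)T.
$$

Hence $\langle A\rangle_T\le\frac32\langle\zeta\rangle_T+12\sigma+47$, and (5) completes the proof. ∎

## VII. Long-run consequences and examples

In the long run, no schedule has a mean AoI below the mean of $V^-$. The additive terms in our bounds can therefore be compared with the benchmark as well.

**Corollary 12.** *Fix any background, and suppose that some schedule has $\limsup_{T}\langle A\rangle_T=M<\infty$. Then the tracking policy with uniform phase has*

$$
\limsup_T\mathbb E\langle A\rangle_T\le\tfrac52M+7\sqrt{hM}+5h,
$$

*and the rule (26) has $\limsup_T\langle A\rangle_T\le7M+13h$.*

*Proof.* Consider the given schedule. For $\alpha_{n-1}\le t<\alpha_n$,

$$
\beta_n-t\ge V(t)+1+X_{\rm bg}(\alpha_n)-X_{\rm bg}(t).
$$

Integrate over $t$ and sum over $n\le k:=N(T)+1$. By (4),

$$
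\int_0^{\beta_k}A\,dt\ge\int_0^T(V+1)\,dt+\int_{(0,T]}a(u-)\,dX_{\rm bg}(u). \tag{28}
$$

Since $A(t)\ge t-T$ on $[T,\beta_k)$ and $M<\infty$, we have $\beta_k=T+O(\sqrt T)$. So (28) gives $\limsup_T\langle V^-\rangle_T\le M$. By (5), $\limsup_T\langle\zeta\rangle_T\le M+\frac32$. Insert both bounds into Theorems 7 and 11. ∎

For the background of [2] we can say more: $\zeta$ determines the excess of the optimal AoI over the background workload.

**Corollary 13.** *Let $X_{\rm bg}$ be a compound Poisson process with rate $\lambda_{\rm bg}$, load $\rho_{\rm bg}\in(0,1)$, and jump sizes $H_{\rm bg}$ with $\mathbb E[H_{\rm bg}^2]<\infty$. Put*

$$
\bar v=\frac{\lambda_{\rm bg}\mathbb E[H_{\rm bg}^2]}{2(1-\rho_{\rm bg})},\qquad\bar\zeta=\mathbb E\sup_{u\ge0}\big\{X_{\rm bg}(u)-u+\sqrt{2hu}\big\}-\bar v.
$$

*Then:*

*(i) every causal policy has $\limsup_T\langle A\rangle_T\ge\bar v+\rho_{\rm bg}\bar\zeta$ almost surely;*

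*(ii) the tracking policy with uniform phase has $\limsup_T\mathbb E\langle A\rangle_T\le\bar v+\frac32\bar\zeta+7\sqrt{h\bar v}+\frac52h$;*

*(iii) the rule (26) has $\limsup_T\langle A\rangle_T\le\bar v+6\bar\zeta+4h$ almost surely.*

*Proof.* The bound $\sqrt{2u}\le\lambda u+1/(2\lambda)$, with $\lambda<1-\rho_{\rm bg}$, shows that $\bar\zeta$ is finite. Extend the background to negative times. The process (7) is dominated by its stationary version. It eventually coincides with that version, because $t-X_{\rm bg}(t)$ grows linearly. The same holds for $V^-$. Hence $\langle V^-\rangle_T\to\bar v$ and $\langle\zeta\rangle_T\to\bar\zeta$, almost surely and in mean. This gives (ii) and (iii).

For (i), work on the event that $\limsup_T\langle A\rangle_T$ is finite. There $\int_0^Ta\,dt=O(T)$ and $a(T)=O(\sqrt T)$, so $\int_1^\infty a(u)^2u^{-2}du<\infty$. By the strong law for local martingales, the last integral in (28) equals $\rho_{\rm bg}\int_0^Ta\,dt+o(T)$. Now (15) gives (i). ∎

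Neither policy in Corollary 13 knows any parameter of the background.

Finally, adapting the rate can be worth an unbounded factor. Take $h=1$, and let the background alternate between fluid at unit rate for a time $b\geq 1$ and silence for a time $b^{3/2}$. Then $\zeta=O(\sqrt b)$ during a time $O(b)$ of each cycle, and $\zeta\le1/2$ otherwise. All three of our policies thus have a long-run mean AoI that is bounded as $b\to\infty$.

A periodic schedule with period $y$ has workload at least $t/y-1$ after $t$ time units of a loaded phase. By (4) and (28), its long-run mean AoI is at least $\max\{y/2,\ \sqrt b/(4y)-1\}$. This grows at least in proportion to $b^{1/4}$, whatever period is chosen.

## VIII. Discussion and concluding remarks

For a sensor with fixed packet size in a shared FCFS queue, the functional (1) determines the best attainable mean AoI, up to an error of the order of the background workload plus one service time. Under a known bound on burstiness, not knowing the future costs exactly a factor $3/2$, and acknowledgments are enough to attain this factor. The result covers the superpositions of periodic streams singled out in [2], with arbitrary periods and phases: one can take $\sigma$ to be the sum of their packet service times.

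Several questions remain open. Without a burstiness bound, we do not know whether the factor $5/2$ in Corollary 12 is optimal. We have not optimized the factor $6$ in Theorem 11 or the additive constants. Our proofs also do not cover random service times of the sensor's packets, delayed acknowledgments, or non-linear age penalties.

## Appendix A. The remainder term in Theorem 7

Let $T\ge3$. With $K(t)=\max_{s\le t}\{I(s)-\Lambda(s)\}$ we have $Z_\Lambda=\Lambda-I+K$, and so

$$
g=3\xi-I-2\Lambda-2K+1. \tag{29}
$$

The functions $\xi,I,\Lambda,K$ are absolutely continuous and non-decreasing, and $K$ is constant on any interval on which $I$ is. Let $\mathcal Y$ be the set of $y\in[0,\Lambda(T)]$ for which $I$ is constant on $[\theta((y-1)^+),\theta(y)]$. We split $\mathcal R$ accordingly.

*The part over $\mathcal Y$.* Here (29) gives $\delta\le1$. By (22), this part of $\mathcal R$ is at most $\int_0^Tv/\zeta\,dt$.

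The set $\{v>0\}$ differs from its interior by countably many points. Let $(t_0,t_0+b)$ be a component of the interior, and let $S$ be the integral of $v$ over it. On this component $I$ is constant, so $\zeta(t_0+u)\ge\sqrt{2u}$. Also $v\le b$, because $v$ decreases at rate at most one. As $1/\sqrt{2u}$ is decreasing,

$$
\int_{t_0}^{t_0+b}\frac v\zeta\,dt\le b\int_0^{S/b}\frac{du}{\sqrt{2u}}=\sqrt{2bS}.
$$

By the Cauchy–Schwarz inequality, the sum over all components is at most $T\sqrt{2\langle v\rangle_T}$.

*The part over $\mathcal Y^c$.* By (22), (29) and Lemma 1,

$$
(g^2)'\le6g/\zeta-4\le14+6/\zeta,\qquad\int_0^Tdt/\zeta\le2T+1.
$$

The total increase of $g^2$ on $[0,T]$ is therefore at most $26T+6\le28T$. Since $g(T)\ge g(0)$, the same bound holds for its total decrease. For non-negative $r,r'$ we have $[(r-r')^+]^2\le(r^2-r'^2)^+$, and hence

$$
\int_0^{\Lambda(T)}\delta^2\,dy\le\int_0^1\!\int_0^{\Lambda(T)}\big(\gamma(y-x)^2-\gamma(y)^2\big)^+dy\,dx\le14T.
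$$

Now fix a phase, and consider the packets with $\alpha_n\le T$ and $I(\alpha_n)>I(\alpha_{n-1})$. Their intervals $[\alpha_n,\alpha_n+v(\alpha_n)]$ lie in $[0,T]$. They are disjoint, because $I$ takes a different constant value on each. The integral of $v$ over such an interval is at least $v(\alpha_n)^2/2$. Averaging over the phase gives

$$
\int_{\mathcal Y^c}v(\theta(y))^2\,dy\le2T\langle v\rangle_T.
$$

By the Cauchy–Schwarz inequality, this part of $\mathcal R$ is at most $T\sqrt{28\langle v\rangle_T}$.

The required bound follows from $v\le V^-$ and $\sqrt2+\sqrt{28}<7$. ∎

## Appendix B. Proof of Theorem 11

Put $g(t)=G_{n+1}$ on $[\alpha_n,\alpha_{n+1})$. Since $G_{n+1}\le D_n$, the server never idles, so $Z_N=N-I$. We have $Z_N(\alpha_1)=G_2=1$ and $Z_N(\alpha_n)\le\min\{Z_N(\alpha_{n-1})+1,D_n\}$. By induction, $0\le Z_N\le g$.

*Step 1: $\langle A\rangle_T\le\langle V+g\rangle_T$.* For $n\le N(T)$, let $D_n'=\min(D_n,T-\alpha_n)$. The length of $[\alpha_n,\alpha_{n+1}]\cap[0,T]$ is $y_n=\min(G_n+1,D_n')$. Hence $(G_n-y_n)(D_n'-y_n)\le0$, which implies

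$$
G_nD_n'\le y_nD_n+\tfrac12(G_n^2-y_n^2).
$$

The last terms telescope to a non-positive sum, since $G_1=0$ and $y_n=G_{n+1}$ for $n<N(T)$. Over the $n$th interval, the integral of $V$ is at least $y_nD_n-y_n^2/2$, and that of $a$ is $y_n^2/2$. Step 1 now follows from (4).

*Step 2: $\langle Z_N+g\rangle_T\le6\langle\zeta\rangle_T+4$.* Take $g^\star$ and $\Lambda^\star$ from Lemma 4, and write $Z^\star=\Lambda^\star-I$. On $[\alpha_n,\alpha_{n+1})$ define

$$
d(t)=N(t)-\Lambda^\star(t)-\frac43\cdot\frac{\alpha_{n+1}-t}{G_{n+1}},\qquad w=d+\frac g3.
$$

Since $N-\Lambda^\star=Z_N-Z^\star$, we have

$$
d\le g,\qquad d^-\le Z^\star+\tfrac43,\qquad Z_N\le Z^\star+d+\tfrac43. \tag{30}
$$

The function $w$ starts at $0$. It has no upward jumps, because $G_{n+1}\le G_n+1$. Between generation times, $w'=4/(3g)-1/g^\star$. Differentiating $\frac49(w^+)^3$ and using $3g^\star+\frac43(w^+)^2/g^\star\ge4w^+$, we obtain

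$$
0\le\int_0^T\Big(\frac{16\,(w^+)^2}{9g}-4w^++3g^\star\Big)\,dt. \tag{31}
$$

For all $d\le g$ we have

$$
d+g+\frac{16\,(w^+)^2}{9g}-4w^+\le2d^-. \tag{32}
$$

This is immediate for $d\le-g/3$, where $w^+=0$. The left-hand side is convex in $d$, so it remains to check $d=0$ and $d=g$. There it equals $-11g/81$ and $-14g/81$, respectively.

Combining (30)–(32) with (9), we conclude that

$$
\langle Z_N+g\rangle_T\le\langle3Z^\star+3g^\star\rangle_T+4\le6\langle\zeta\rangle_T+4.
$$

Together with Step 1 and (3), this proves the theorem. ∎
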